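\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\uher}{\widehat{\delta\theta}_{\mathrm{HER}}}
\newcommand{\uswap}{\widehat{\delta\theta}_{\mathrm{swap}}}

\title{Sharp Bias Bounds and Unbiased Hindsight\\ for Stochastic Multi-Goal RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blier and Ollivier proved that Hindsight Experience Replay (HER) is unbiased when the environment is deterministic. We remove this hypothesis in two ways. First, we determine the worst-case bias of the HER update, up to universal constants, for every relabeling schedule and every noise level. With the usual \texttt{future} strategy, $N$ goals, episodes of length $H$, and transitions that deviate from a deterministic map with probability $\eta$, it is of order $\min\{\eta,\sqrt{\eta\log N/H}\}$. For unrestricted noise we find the asymptotically exact constant. Second, we show that exchanging hindsight goals between nearby samples of a minibatch makes the update exactly unbiased in every environment and at every batch size, with no learned correction. The goals remain close in law to those of HER, and the method extends to Dirac rewards.
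\end{abstract}

In multi-goal reinforcement learning, an exploring agent seldom reaches the goal it was given. Goal-conditioned $Q$-learning \citep{uvfa} then sees almost no reward. \emph{Hindsight Experience Replay} \citep{her} trains each transition on a goal that was achieved later in the same episode. Such a goal carries information about the random outcome of the transition, and this biases the update \citep{plappert,schroecker}.

\citet{bo} proved that in a deterministic environment the expected HER update is a gradient step on a squared Bellman error (their Theorem~2). They also gave stochastic environments in which HER has the wrong fixed point. Their algorithm $\delta$-DQN is unbiased in stochastic environments (their Theorem~4), but it propagates values only for goals drawn independently of the state. They left open how to correlate goals with states, as HER does, without bias.

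Later corrections use importance weights. USHER \citep{usher} expresses the bias as a ratio of future-goal densities and learns these densities. \citet{gtrl} estimate such a ratio from the critic. In both cases the cancellation requires the learned ratio to be correct. Updating all goals at once \citep{leo} avoids the issue when the goals can be enumerated. Guarantees near deterministic dynamics exist for supervised hindsight methods \citep{brandfonbrener,strupl}. For the HER update itself, we know of no earlier sharp bound in stochastic environments.

This paper proves the following.
\begin{itemize}
\item The worst-case bias of HER is given, within a universal factor, by an explicit formula (Theorem~\ref{thm:main}). The gradient identity of Blier and Ollivier is its zero-noise case. The bias of the update is small in \emph{every} environment once the episode length is large compared with the \emph{logarithm} of the number of goals, with no mixing assumption. Theorem~\ref{thm:cont} treats continuous goals.
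\item \emph{Swapped HER} is exactly unbiased in every environment, and its goal distribution approaches that of HER (Theorem~\ref{thm:swap}). This answers the question above. Its version for Dirac rewards contains $\delta$-DQN as a special case (Theorem~\ref{thm:dirac}).
\item No bounded estimator can agree exactly with HER in all deterministic environments and be unbiased in all stochastic ones (Proposition~\ref{prop:nogo}).
\end{itemize}

\section{Multi-Goal Reinforcement Learning and Hindsight Bias}
\label{sec:setting}

\paragraph{Definition.}
An environment consists of standard Borel spaces $\cS,\cA,\cG$ of states, actions and goals, a transition kernel $P(\dd s'|s,a)$, and a map $\varphi\colon\cS\to\cG$ giving the goal achieved at a state. The discount is $\gamma\in(0,1)$. The reward $R(s,g)\in[0,1]$ equals $1$ when $g=\varphi(s)$; the usual choice is $\mathbf 1_{\|\varphi(s)-g\|\le\varepsilon}$.

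An episode of length $H\le\infty$ starts from a goal $g_0\sim\rho_\cG$ and a state $s_0$. It follows an exploration policy, which may depend on $g_0$ and on the whole past. We write $h_k=(g_0,s_0,a_0,\dots,s_k,a_k)$. Given $h_k$, the state $s_{k+1}$ has law $P(\cdot|s_k,a_k)$.

The environment has \emph{noise at most} $\eta\in[0,1]$ if there is a measurable map $\psi$ with $P(\{\psi(s,a)\}|s,a)\ge1-\eta$ for all $s,a$. Thus $\eta=0$ means deterministic, and $\eta=1$ is no restriction.

\paragraph{Unbiased $Q$-learning updates.}
Fix a model $Q_\theta$ and a target $Q_\tar$, and let $V(s,g)=\sup_aQ_\tar(s,a,g)$. For a function $f(s,a,s',g)$, write $Pf(s,a,g)=\int f(s,a,s',g)P(\dd s'|s,a)$. The Bellman target is $TQ_\tar=R+\gamma PV$, where $P$ integrates the state argument of $V$. The update attached to a sample is
\[
u(s,a,s',g)=\partial_\theta Q_\theta(s,a,g)\,\bigl(R(s,g)+\gamma V(s',g)-Q_\theta(s,a,g)\bigr).
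\]
Models, their gradients and target values are assumed measurable and bounded, locally uniformly in $\theta$. For a law $\nu$ on triples $(s,a,g)$, set
\[
L_\nu(\theta)=\tfrac12\,\E_\nu\,(Q_\theta-TQ_\tar)^2,\qquad\text{so that}\qquad-\partial_\theta L_\nu=\E_\nu\,Pu .
\]
As in \citet{bo}, an update is \emph{unbiased} if its mean is $-\partial_\theta L_\nu$ for a law $\nu$ determined by the sampling process.

\paragraph{Relabeling strategies.}
A strategy is a random triple of integers $(U,K,M)$, independent of the episode, with $U\in\{0,1\}$, $0\le K<H$ and $0\le M\le H$. The HER sample is $(s,a,s')=(s_K,a_K,s_{K+1})$, with goal $g=g_0$ if $U=0$ and $g=\varphi(s_M)$ if $U=1$. The HER update is $\uher=u(s,a,s',g)$, and $\mu$ denotes the law of $(s,a,g)$.

We call the sample \emph{forward} if $U=1$ and $M>K$, and we put
\[
w_{km}=\Pr(U=1,\,K=k,\,M=m)\qquad(k<m).
\]
In the \texttt{future} strategy, $2\le H<\infty$, $K$ is uniform on $\{0,\dots,H-1\}$, $M$ is uniform on $\{K,\dots,H-1\}$, and independently $U=1$ with probability $\alpha>0$.

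\paragraph{Measuring the bias.}
Let $\tilde P(\cdot|s,a,g)$ be the law of $s'$ given $(s,a,g)$ in the HER sample. The \emph{hindsight bias} is
\begin{equation}\label{eq:Delta}
\Delta=\E_\mu\,\TV\bigl(\tilde P(\cdot|s,a,g),P(\cdot|s,a)\bigr)=\sup_{0\le f\le1}\E\bigl[f(s,a,s',g)-Pf(s,a,g)\bigr].
\end{equation}
It controls the error of the update, because
\begin{equation}\label{eq:error}
\E\,\uher+\partial_\theta L_\mu=\gamma\,\E\bigl[\partial_\theta Q_\theta(s,a,g)\,\bigl(V(s',g)-PV(s,a,g)\bigr)\bigr].
\end{equation}
If $\|\partial_\theta Q_\theta\|\le D$ and $0\le V\le V_{\max}$, conditioning on $(s,a,g)$ gives
\begin{equation}\label{eq:grad}
\bigl\|\E\,\uher+\partial_\theta L_\mu\bigr\|\le\gamma DV_{\max}\,\Delta .
\end{equation}

\section{The Bias of Hindsight Experience Replay in Arbitrary Environments}

\paragraph{The worst-case bias.}
Let $\Delta^*(w,\eta,N)$ be the supremum of $\Delta$ over all exploration policies and all environments with noise at most $\eta$ and at most $N$ goals. The state and action spaces are unrestricted. Define
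\begin{equation}\label{eq:Psi}
\Psi(w,\eta,N)=\eta\sum_{m}\ \max\Bigl\{\sum_{k<m}w_{km}x_k\ :\ x\in[0,1]^m,\ \ \eta\sum_{k<m}x_k^2\le\log N\Bigr\}.
\end{equation}

\begin{thm}\label{thm:main}
Let $N\ge2$ and $\eta\in[0,1]$.
\begin{enumerate}
\item For every relabeling strategy, $\ \frac1{36}\Psi(w,\eta,N)\le\Delta^*(w,\eta,N)\le2\Psi(w,\eta,N)$.
\item For the \texttt{future} strategy,
\[
\frac{\alpha}{144}\min\Bigl\{\eta,\sqrt{\frac{\eta\log N}{H}}\Bigr\}\le\Delta^*(w,\eta,N)\le\pi\alpha\min\Bigl\{\eta,\sqrt{\frac{\eta\log N}{H}}\Bigr\}.
\]
\item For the \texttt{future} strategy and unrestricted noise,
\[
\Delta^*(w,1,N)\le\pi\alpha\sqrt{\frac{\log N}{8H}} .
\]
The ratio of the two sides tends to $1$ when $N\to\infty$ and $\log N/H\to0$.
\end{enumerate}
The lower bounds, multiplied by $\gamma$, also hold for the worst case of the left side of \eqref{eq:grad} with $D=V_{\max}=1$. For finite $H$ they are realized in finite environments where all states are mutually reachable.
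\end{thm}

The proof is in Appendices~\ref{app:upper}--\ref{app:future}. At $\eta=0$ we recover $\E\,\uher=-\partial_\theta L_\mu$, the identity in Theorem~2 of \citet{bo}. Their remaining hypotheses serve to give $\mu$ full support.

The idea of the upper bound is that the goal $\varphi(s_m)$ holds at most $\log N$ nats, and all $m$ earlier transitions must share this information. A few of them may be strongly distorted, but most cannot be. Bounding selection bias by mutual information is an idea of \citet{russo}, and entropy is summed along a random walk in a similar way by \citet{bdky}. \citet{zhou} study the decay of the information between relabeled goals and \emph{actions}; the quantity here is the information between goals and transition noise.

\paragraph{Continuous goals.}
With a continuum of goals, a bound on the transition density takes the place of $N$.

\begin{thm}\label{thm:cont}
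Suppose that, for all $(s,a)$, the law of $\varphi(s')$ has density at most $\Lambda$ with respect to one fixed probability measure on $\cG$. For the \texttt{future} strategy,
\[
\Delta\le\pi\alpha\sqrt{\frac{\log\Lambda}{8H}}+\alpha\frac{\log H}{H}.
\]
Suppose moreover that $s'=F(s,a,\sigma\zeta)$ with $\zeta$ a fresh standard Gaussian vector in $\mathbb R^n$, that each map $z\mapsto V(F(s,a,z),g)$ is $\ell$-Lipschitz, and that $\|\partial_\theta Q_\theta\|\le D$. Then
\[
\bigl\|\E\,\uher+\partial_\theta L_\mu\bigr\|\le\gamma D\ell\sigma\alpha\Bigl(\pi\sqrt{\frac{\log\Lambda}{2H}}+\sqrt{2n}\,\frac{\log H}{H}\Bigr).
\]
\end{thm}

The proof is in Appendix~\ref{app:cont}. In the \texttt{Torus}$(n)$ environment of \citet{bo}, the noise is a wrapped Gaussian and we may take $\log\Lambda=n\log\bigl(1+1/(\sigma\sqrt{2\pi})\bigr)$. The bound on $\Delta$ then grows like $\sqrt n$ and does not involve the reward radius $\varepsilon$.

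\paragraph{Consequences for fixed points.}
A fixed point is a table $Q$ such that the mean update vanishes when $Q_\theta=Q_\tar=Q$.

\begin{cor}\label{cor:fixed}
Let $\cS,\cA,\cG$ be finite.
\begin{enumerate}
\item If $\mu$ has full support, HER has a unique fixed point $Q_\infty$, and $\E_\mu|Q_\infty-TQ_\infty|\le\gamma\Delta/(1-\gamma)$.
\item Suppose also that the normalized discounted occupancy measures on $(s,a,g)$ of an optimal policy, and of a policy greedy for $Q_\infty$, are at most $C\mu$. Then their expected returns differ by at most $C\gamma\Delta/(1-\gamma)^2$.
\item Suppose that all states are mutually reachable, that $\rho_\cG$ has full support, and that exploration uses a stationary policy of full support. For the \texttt{future} strategy with $\alpha<1$, $Q_\infty$ tends to the optimal function $Q^*$ as $H\to\infty$.
\end{enumerate}
\end{cor}

The proof is in Appendix~\ref{app:fixed}. This is consistent with the counterexample of \citet{bo}, where an action sends the agent to a random state and freezes it there. That transition occurs at most once per episode. Its value can stay wrong while its weight under $\mu$ is at most $1/H$. To remove errors of this kind we change the algorithm.

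\section{Unbiased Hindsight via Goal Swapping}

\subsection{Swapping Goals within a Minibatch}

A forward goal is useful because it is related to $(s,a)$. It is harmful because it also depends on $s'$. A goal achieved by \emph{another} episode, after that episode passed near $(s,a)$, has the first property without the second.

Fix a measurable partition of $\cS\times\cA$ into $J$ cells before the batch is drawn. It may come from a grid, a hash or a clustering. Algorithm~\ref{alg:swap} rotates the forward goals inside each cell. It uses the same number of network evaluations as HER.

\begin{algorithm}[ht]
\caption{One step of swapped HER}\label{alg:swap}
\begin{algorithmic}
\STATE \textbf{Input:} HER samples $(s^i,a^i,s'^i,g^i)$, $1\le i\le b$, drawn i.i.d., each from its own episode
\STATE Set $\hat g^i=g^i$ for every sample that is not forward
\FOR{each cell that contains a forward sample}
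\STATE Let $i_1<\dots<i_p$ index the forward samples with $(s^i,a^i)$ in the cell
\STATE If $p\ge2$, set $\hat g^{i_1}=g^{i_2},\ \dots,\ \hat g^{i_{p-1}}=g^{i_p},\ \hat g^{i_p}=g^{i_1}$
\STATE If $p=1$, let $\hat g^{i_1}$ be the original goal of episode $i_1$
\ENDFOR
\STATE \textbf{Return} $\uswap=\frac1b\sum_{i=1}^bu(s^i,a^i,s'^i,\hat g^i)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:swap}
Consider any environment, strategy, partition and batch size $b$. Let $\nu$ be the law of $(s^i,a^i,\hat g^i)$ for a uniform index $i$, and let $B=\sup\|u\|$.
\begin{enumerate}
\item The update is exactly unbiased: $\E\,\uswap=-\partial_\theta L_\nu$. Its mean is zero when $Q_\theta=Q_\tar=Q^*$. In the tabular case, $Q^*$ is the only fixed point if $\nu$ has full support.
\item Each sample has reward $1$ with probability at least $\Pr(U=1,M=K)$, however small $\varepsilon$ is.
\item The variance satisfies $\E\|\uswap-\E\,\uswap\|^2\le18B^2/b$.
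\item The laws $\nu$ and $\mu$ can be coupled so that, with probability at least $1-J/b$, the goals are equal and the state-action pairs lie in the same cell. If $Pu(\cdot,\cdot,g)$ varies by at most $r$ on each cell, for each $g$, then
\[
\bigl\|\E\,\uswap+\partial_\theta L_\mu\bigr\|\le r+2BJ/b .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:swap}. A coarse partition or a small batch changes the weights $\nu$, but never the Bellman equation being solved. This is the difference from learned importance weights, whose errors can move the fixed point. In a deterministic environment, part~4 shows that the mean update approaches that of HER.

Permutation within cells is borrowed from conditional independence testing \citep{runge,kim}. \citet{ghugare} take goals from other trajectories through a clustering, in order to make supervised methods stitch trajectories. Exact unbiasedness here rests on two details: the donor is chosen without looking past $(s,a)$, and no forward sample is its own donor.

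\paragraph{Example: the tabular case.}
Take one cell for each pair $(s,a)$. Then $r=0$ and $\TV(\nu,\mu)\le|\cS||\cA|/b$. In the freezing environment, a forward HER sample pairs the random jump with its own landing state, so the jump looks like a sure success. Swapped HER pairs it with the landing state of an independent jump. The jump then succeeds with its true probability.

\subsection{Goal Swapping with Infinitely Sparse Rewards}

For the Dirac reward $\delta_{\varphi(s)}(\dd g)$, \citet{bo} model action values as measures $Q_\theta(s,a,\dd g)=q_\theta(s,a,g)\rho_\cG(\dd g)$. With $v(s,g)=\sup_aq_\tar(s,a,g)$, the Bellman target is
\[
TQ_\tar(s,a,\dd g)=\delta_{\varphi(s)}(\dd g)+\gamma\,Pv(s,a,g)\,\rho_\cG(\dd g).
\]
They observe that state-dependent goal sampling rescales the Dirac reward by a density which is generally unknown. We avoid this by perturbing the swapped goal with a known kernel.

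Let $\kappa(\hat g,g)$ be bounded and measurable, with each $\kappa(\hat g,\cdot)$ a probability density with respect to $\rho_\cG$. For a uniformly chosen sample $(s,a,s',\hat g)$ of Algorithm~\ref{alg:swap}, draw $g\sim\kappa(\hat g,\cdot)\rho_\cG$ and set
\begin{equation}\label{eq:dirac}
\widehat{\delta\theta}_\kappa=\kappa(\hat g,\varphi(s))\,\partial_\theta q_\theta(s,a,\varphi(s))+\partial_\theta q_\theta(s,a,g)\bigl(\gamma v(s',g)-q_\theta(s,a,g)\bigr).
\end{equation}

\begin{thm}\label{thm:dirac}
Let $\omega(s,a,g)=\int\kappa(\hat g,g)\,\nu(\dd\hat g|s,a)$. In every environment,
\[
\E\,\widehat{\delta\theta}_\kappa=\E_{(s,a)\sim\nu}\int\omega(s,a,g)\,\partial_\theta q_\theta(s,a,g)\,(TQ_\tar-Q_\theta)(s,a,\dd g).
\]
This is minus the gradient of the weighted Bellman loss
\[
\E_{(s,a)\sim\nu}\Bigl[\tfrac12\int\omega\,q_\theta^2\,\rho_\cG(\dd g)-\int\omega\,q_\theta\,TQ_\tar(s,a,\dd g)\Bigr].
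\]
\end{thm}

The proof is in Appendix~\ref{app:dirac}. The weight $\omega$ multiplies the whole Bellman residual and never has to be computed. For $\kappa\equiv1$, the update is $\delta$-DQN and the statement is the gradient identity in Theorem~4 of \citet{bo}. For a concentrated $\kappa$, values are propagated near hindsight goals.

\subsection{Exact Agreement with HER Forces Bias}

One might hope for an estimator whose mean is $-\partial_\theta L_\mu$ in all environments, with HER's own weights $\mu$. The next statement excludes this for bounded estimators, including those that fit a model or importance weights to their data.

Let $\mathcal M$ be a finite environment and let $H<\infty$. Form $\mathcal M_Z$ by adding to the state a label in $\{1,\dots,Z\}$, drawn uniformly and independently at every time. The label is ignored by $\varphi$, $R$, the exploration policy, $Q_\theta$ and $Q_\tar$. HER has the same mean update in $\mathcal M$ and in $\mathcal M_Z$.

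\begin{prop}\label{prop:nogo}
Let $A$ be a possibly randomized function of $b$ independent episodes, with $\|A\|\le B$ and $\|u\|\le B$. Suppose that $\E A=\E\,\uher$ whenever the kernel of $\mathcal M_Z$ is replaced by a deterministic kernel. Then, in $\mathcal M_Z$,
\[
\|\E A-\E\,\uher\|\le2B(bH)^2/Z .
\]
\end{prop}

The proof is in Appendix~\ref{app:nogo}. Letting $Z\to\infty$ with $b$ and $B$ fixed, such an estimator inherits the whole bias of HER. Some change of weights, as in Theorem~\ref{thm:swap}, is therefore necessary.

\section{Limitations and Future Work}

The quantity $\Delta$ is an average under the replay distribution. Turning it into a guarantee on the policy requires coverage, and the constant $C$ in Corollary~\ref{cor:fixed} may grow with $H$. Long episodes may also weaken the useful signal in a hindsight goal. Our lower bounds use a chosen target $Q_\tar$, and we do not claim that they hold with the same constants at $Q_\tar=Q^*$.

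Theorem~\ref{thm:swap} assumes independent episodes from a fixed exploration policy, which idealizes a replay buffer filled during learning. Unbiasedness holds for any partition, but making both $r$ and $J/b$ small can require batches exponential in the dimension. The variance of \eqref{eq:dirac} can grow as $\kappa$ concentrates. We have run no experiments, so how to choose the cells and the kernel in practice remains open.

\section{Conclusion}

The unbiasedness of HER under deterministic dynamics is one case of a bound that holds in all environments and is sharp up to constants. The bound depends on the noise, on the relabeling schedule, and only logarithmically on the number of goals. The remaining bias can be removed entirely by taking each forward goal from a neighboring sample of another episode.

\appendix

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Notation & Definition\\
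\midrule
$H$, $N$, $\eta$ & Episode length, number of goals, noise level\\
$h_k$ & Original goal and history up to $(s_k,a_k)$\\
$Y_m$ & Goal $\varphi(s_m)$ achieved at time $m$\\
$w_m$ & Vector $(w_{km})_{k<m}$ of relabeling probabilities\\
$\mu$, $\nu$ & Laws of $(s,a,g)$ under HER and under swapped HER\\
$\TV$, $\KL$, $I$ & Total variation (at most $1$), relative entropy, mutual information\\
$\|\cdot\|$, $\log$ & Euclidean norm, natural logarithm\\
\bottomrule
\end{tabular}
\caption{Notation used in the proofs.}
\end{table}

\section{Proofs of Theorems on the Bias of HER}

\subsection{The Upper Bound}
\label{app:upper}

For $k<m$, let $P_k=P(\cdot|s_k,a_k)$ and let $\tilde P_{km}$ be the law of $s_{k+1}$ given $(h_k,Y_m)$. Put
\[
d_{km}=\E\,\TV(\tilde P_{km},P_k),\qquad I_{km}=\E\,\KL(\tilde P_{km}\|P_k)=I(s_{k+1};Y_m\,|\,h_k).
\]

\begin{lem}\label{lem:info}
In an environment with noise at most $\eta$:
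\begin{enumerate}
\item[(a)] $\Delta\le\sum_m\sum_{k<m}w_{km}d_{km}$;
\item[(b)] $\sum_{k\le j}I_{km}\le I\bigl((h_j,s_{j+1});Y_m\bigr)$ for $0\le j<m$;
\item[(c)] $d_{km}\le\min\bigl\{\sqrt{I_{km}/2},\ 2\eta,\ 2\sqrt{\eta I_{km}}\bigr\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $0\le f\le1$ in \eqref{eq:Delta} and condition on $(U,K,M)$. If the sample is not forward, its goal is a function of $h_K$, so $f-Pf$ has mean zero. If it is forward with indices $(k,m)$, the mean of $f-Pf$ is
\[
\E\int f(s_k,a_k,y,Y_m)\,(\tilde P_{km}-P_k)(\dd y)\le d_{km}.
\]

(b) By the chain rule, the right side equals
\[
I(h_0;Y_m)+\sum_{k\le j}I_{km}+\sum_{k<j}I(a_{k+1};Y_m\,|\,h_k,s_{k+1}),
\]
and every term is nonnegative.

(c) The first bound follows from the inequalities of Pinsker and Jensen. For the others, let $\tilde p,p$ be densities of $\tilde P_{km},P_k$ with respect to their sum, and let $E=\cS\setminus\{\psi(s_k,a_k)\}$. The set $E$ is determined by $h_k$, so
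\[
\E\,\tilde P_{km}(E)=\Pr(s_{k+1}\in E)=\E\,P_k(E)\le\eta .
\]
The masses of the two measures at $\psi(s_k,a_k)$ differ by $|\int_E(\tilde p-p)|$. Hence $\TV(\tilde P_{km},P_k)\le\int_E|\tilde p-p|$, which gives $d_{km}\le2\eta$. By Cauchy--Schwarz,
\[
d_{km}^2\le\E\!\int(\sqrt{\tilde p}-\sqrt p)^2\ \cdot\ \E\!\int_E(\sqrt{\tilde p}+\sqrt p)^2 .
\]
The second factor is at most $2\,\E\int_E(\tilde p+p)\le4\eta$. The first is at most $I_{km}$, because $\KL(\tilde P_{km}\|P_k)\ge-2\log\int\sqrt{\tilde pp}\ge2-2\int\sqrt{\tilde pp}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(1)]
If $\eta=0$, all $d_{km}$ vanish. Otherwise fix $m$ and set $x_k=d_{km}/(2\eta)\in[0,1]$. Since $Y_m$ takes at most $N$ values, (b) with $j=m-1$ gives
\begin{equation}\label{eq:budget}
\sum_{k<m}I_{km}\le\log N .
\end{equation}
By (c), $\eta x_k^2\le I_{km}$, so $x$ is feasible in \eqref{eq:Psi}. Now (a) gives $\Delta\le2\Psi$.
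\end{proof}

\subsection{The Lower Bound}
\label{app:lower}

We adapt the random-sign construction used for lower bounds in prediction with expert advice \citep{cbl}. Let $\eta>0$. Let $\xi_0,\xi_1,\dots$ be independent, with $\Pr(\xi_k=1)=\Pr(\xi_k=-1)=\eta/2$ and $\xi_k=0$ otherwise. Let $c_k^g$, for $k\ge0$ and $1\le g\le N$, be independent uniform signs, independent of $\xi$. Put
\[
X_m^g=\sum_{k<m}w_{km}\,\xi_kc_k^g .
\]

\begin{lem}\label{lem:env}
$\Delta^*(w,\eta,N)\ge\frac12\sum_m\E\max_gX_m^g$.
\end{lem}

\begin{proof}
Fix the signs $c$. We build an environment with one action and with goals $\{1,\dots,N\}$. Its states are the finite words of length at most $H$ over the support of $\xi_0$. An episode starts at the empty word, and step $k$ appends $\xi_k$. If $H<\infty$, words of length $H$ lead back to the empty word, so that all states are mutually reachable. The noise is at most $\eta$.

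For a word $z=(z_0,\dots,z_{m-1})$, let $\varphi(z)$ be the smallest $g$ that maximizes $\sum_{k<m}w_{km}z_kc_k^g$. Set $V(z,g)=(1+z_{m-1}c_{m-1}^g)/2$, and $V=1/2$ at the empty word. Then $0\le V\le1$, and for all $k<H$ and all $g$,
\[
V(s_{k+1},g)-PV(s_k,a_k,g)=\xi_kc_k^g/2 .
\]
Samples that are not forward contribute zero, so
\[
\Delta\ge\E\bigl[V(s',g)-PV(s,a,g)\bigr]=\tfrac12\sum_m\E_\xi\max_gX_m^g .
\]
The series is dominated by $\sum w_{km}\le1$. For some choice of $c$, its value is at least its average over $c$.
\end{proof}

Take $Q_\tar=V$ and the constant model $Q_\theta=\theta$ in this environment. Then \eqref{eq:error} equals $\gamma\,\E[V-PV]$. So every lower bound derived from Lemma~\ref{lem:env} applies to the update itself, as Theorem~\ref{thm:main} claims.

For $\eta=1$, the next estimate follows up to constants from \citet{ms}. We prove it for all $\eta$ by weighting the candidates as in the likelihood encoder \citep{song}.

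\begin{lem}\label{lem:max}
If $x\in[0,1]^m$ and $\eta\sum_kx_k^2\le\log N$, then $\E\max_gX_m^g\ge\frac{\eta}{18}\sum_{k<m}w_{km}x_k$.
\end{lem}

\begin{proof}
By continuity we may assume that all $x_k<1$. Let $W_g=\prod_{j<m}(1+x_j\xi_jc_j^g)>0$ and $S=\sum_{g\ge2}W_g$. A maximum is at least a weighted average, so by symmetry
\begin{equation}\label{eq:soft}
\E\max_gX_m^g\ge\E\,\frac{\sum_gW_gX_m^g}{\sum_gW_g}=N\sum_{k<m}w_{km}\,\E\,\frac{\xi_kc_k^1\,W_1}{W_1+S}.
\end{equation}
Fix $k$, and let $\E'$ denote expectation given $\xi_k\ne0$. Write $e=\xi_kc_k^1$ and $W_1=(1+x_ke)W$. Under $\E'$, $e$ is a uniform sign independent of $(W,S)$. Averaging over $e$ gives
\begin{equation}\label{eq:coord}
\E\,\frac{\xi_kc_k^1\,W_1}{W_1+S}=\eta\,\E'\frac{x_kWS}{(W+S)^2-x_k^2W^2}\ge\eta x_k\,\E'\frac{WS}{(W+S)^2}.
\end{equation}
Given $\xi$, the variables $W,W_2,\dots,W_N$ are independent with mean $1$. Moreover,
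\[
\E'W^2=\prod_{j\ne k}(1+\eta x_j^2)\le N,\qquad\E'W_2^2=(1+x_k^2)\,\E'W^2\le2N .
\]
Therefore $\E'[WS]=N-1$ and
\[
\E'[WS(W+S)]=(N-1)\bigl(\E'W^2+\E'W_2^2+N-2\bigr)\le(N-1)(4N-2).
\]
Apply Jensen's inequality to $t\mapsto t^{-2}$, under the probability with density $WS/(N-1)$. This gives
\[
N\,\E'\frac{WS}{(W+S)^2}\ge\frac{N(N-1)}{(4N-2)^2}=\frac{N(N-1)}{16N(N-1)+4}\ge\frac1{18}.
\]
Substituting in \eqref{eq:coord} and \eqref{eq:soft} proves the lemma.
\end{proof}

Choosing the best $x$ for each $m$, Lemmas~\ref{lem:env} and~\ref{lem:max} give $\Delta^*\ge\Psi/36$. The case $\eta=0$ is trivial. This completes part~1 of Theorem~\ref{thm:main}.

\subsection{The \texttt{future} Strategy and the Sharp Constant}
\label{app:future}

Here $w_{km}=\alpha/(H(H-k))$ for $0\le k<m\le H-1$. Hence
\begin{equation}\label{eq:wm}
\|w_m\|^2=\frac{\alpha^2}{H^2}\sum_{j=H-m+1}^H\frac1{j^2}\le\frac{\alpha^2}{H^2}\Bigl(\frac1{H-m}-\frac1H\Bigr).
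\end{equation}
The function $t\mapsto\sqrt{1/t-1/H}$ is decreasing on $(0,H]$, so
\begin{equation}\label{eq:wsum}
\sum_m\|w_m\|\le\frac\alpha H\int_0^H\sqrt{\frac1t-\frac1H}\,\dd t=\frac{\pi\alpha}{2\sqrt H}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Assume $\eta>0$. The constraint $x_k\le1$ gives $\Psi\le\alpha\eta$. Cauchy--Schwarz and \eqref{eq:wsum} give $\Psi\le\frac{\pi\alpha}2\sqrt{\eta\log N/H}$. In the other direction, the constant vector $x_k=\min\{1,\sqrt{\log N/(\eta H)}\}$ is feasible for every $m$, and
\[
\sum_m\sum_{k<m}w_{km}=\alpha\Bigl(1-\frac1H\sum_{j=1}^H\frac1j\Bigr)\ge\frac\alpha4 .
\]
Thus $\Psi\ge\frac\alpha4\min\{\eta,\sqrt{\eta\log N/H}\}$, and part~1 concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Lemma~\ref{lem:info}(c) and \eqref{eq:budget} give $\sum_{k<m}d_{km}^2\le\frac12\log N$. The upper bound follows from Lemma~\ref{lem:info}(a), Cauchy--Schwarz and \eqref{eq:wsum}.

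For the lower bound we use Lemma~\ref{lem:env} with $\eta=1$. The products $\xi_kc_k^g$ are then independent uniform signs. Fix $\beta\in(0,\frac12)$ and consider $\beta H\le m\le(1-\beta)H$. All the limits below are uniform in such $m$.

Let $t_k=w_{km}/\|w_m\|$. The variables $X_m^g/\|w_m\|$ are $N$ independent copies of $X=\sum_kt_ke_k$, where $e$ has the uniform law $\mathbb P_0$ on $\{-1,1\}^m$. The $t_k$ are within a factor $1/\beta$ of each other, so $\max_kt_k\le\beta^{-3/2}H^{-1/2}$. Put $\lambda=(1-\beta)\sqrt{2\log N}$. Since $\log N/H\to0$, we have $\max_k\lambda t_k\to0$.

Let $\mathbb P_1$ make the $e_k$ independent with means $\lambda t_k$. Then
\[
\KL(\mathbb P_1\|\mathbb P_0)=(1+o(1))\lambda^2/2=(1+o(1))(1-\beta)^2\log N .
\]
Under $\mathbb P_1$, $X$ has mean $\lambda$ and variance at most $1$. By Chebyshev's inequality, the event $E=\{X\ge(1-\beta)\lambda\}$ satisfies $\mathbb P_1(E)\to1$. The data processing inequality gives
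\[
\KL(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}-\log2 .
\]
Hence $\mathbb P_0(E)\ge N^{-(1-\beta)^2-o(1)}$, and $N\,\mathbb P_0(E)\to\infty$. With probability tending to $1$, one of the $N$ copies is therefore at least $(1-\beta)\lambda$. The negative part of their maximum has mean at most $\E|X|\le1$. We obtain
\[
\E\max_gX_m^g\ge(1-o(1))(1-\beta)^2\sqrt{2\log N}\,\|w_m\| .
\]
For the remaining $m$, $\E\max_gX_m^g\ge\E X_m^1=0$.

In our range of $m$, the two sides of \eqref{eq:wm} are asymptotically equal. So $\|w_m\|\sim\alpha H^{-3/2}\sqrt{y/(1-y)}$ with $y=m/H$, and Lemma~\ref{lem:env} gives
\[
\Delta^*(w,1,N)\ge(1-o(1))(1-\beta)^2\,\alpha\sqrt{\frac{\log N}{2H}}\int_\beta^{1-\beta}\sqrt{\frac y{1-y}}\,\dd y .
\]
The integral tends to $\pi/2$ as $\beta\to0$, which proves the claim.
\end{proof}

\subsection{Continuous Goals}
\label{app:cont}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
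Let $\rho$ be the reference probability measure. We have
\[
I(h_{m-1};Y_m)\le\E\,\KL\bigl(\mathrm{law}(Y_m|h_{m-1})\,\|\,\rho\bigr)\le\log\Lambda .
\]
For $m\ge2$, Lemma~\ref{lem:info}(b) with $j=m-2$ gives $\sum_{k\le m-2}I_{km}\le\log\Lambda$. By Cauchy--Schwarz and \eqref{eq:wsum},
\begin{equation}\label{eq:far}
\sum_m\sum_{k\le m-2}w_{km}\sqrt{I_{km}}\le\frac{\pi\alpha}2\sqrt{\frac{\log\Lambda}H}.
\end{equation}
The terms with $k=m-1$ have total weight
\begin{equation}\label{eq:near}
\sum_mw_{m-1,m}=\frac\alpha H\sum_{j=2}^H\frac1j\le\alpha\frac{\log H}H .
\end{equation}
The first claim follows from Lemma~\ref{lem:info}(a), using $d_{km}\le\sqrt{I_{km}/2}$ for $k\le m-2$ and $d_{m-1,m}\le1$.

For the second claim we use two standard facts \citep[Chapters~4 and~5]{blm}. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\log\E e^{t(f-\E f)}\le t^2L^2/2$ for all real $t$. If a function $f$ satisfies this inequality under a law $p$, then $|\int f\,\dd\tilde p-\int f\,\dd p|\le L\sqrt{2\KL(\tilde p\|p)}$ for every law $\tilde p$.

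Split \eqref{eq:error} according to $(U,K,M)$. Only forward samples contribute. For $k\le m-2$, condition on $(h_k,Y_m)$ and apply the two facts to $V(\cdot,Y_m)$, with $p=P_k$, $\tilde p=\tilde P_{km}$ and $L=\ell\sigma$. By Jensen's inequality, the contribution has norm at most $w_{km}\,\gamma D\ell\sigma\sqrt{2I_{km}}$.

For $k=m-1$, let $\zeta$ be the noise of step $k$ and let $\zeta'$ be an independent copy. For all $g$ simultaneously,
\[
|V(s_{k+1},g)-PV(s_k,a_k,g)|\le\ell\sigma\,\E_{\zeta'}\|\zeta-\zeta'\| .
\]
Since $\E\|\zeta-\zeta'\|\le\sqrt{2n}$, the contribution has norm at most $w_{km}\,\gamma D\ell\sigma\sqrt{2n}$. Summing with \eqref{eq:far} and \eqref{eq:near} finishes the proof.
\end{proof}

\subsection{Fixed Points}
\label{app:fixed}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
(1) As $\mu>0$, the mean tabular update vanishes exactly when
\[
Q(s,a,g)=R(s,g)+\gamma\sum_{s'}\tilde P(s'|s,a,g)\max_{a'}Q(s',a',g)\qquad\text{for all }s,a,g.
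\]
The right side is a $\gamma$-contraction in the supremum norm, and it preserves the tables with entries in $[0,1/(1-\gamma)]$. So $Q_\infty$ exists, is unique, and has entries in this interval. Subtracting $TQ_\infty$ gives $|Q_\infty-TQ_\infty|\le\frac\gamma{1-\gamma}\TV(\tilde P,P)$ at each triple. Integrate against $\mu$.

(2) We use the standard telescoping argument, as in \citet{xie}. Consider a policy $\varpi$ with Bellman operator $T^\varpi$ and normalized discounted occupancy $d^\varpi$. Telescoping along its trajectories shows that its expected return is
\[
\E\,Q_\infty(s_0,a_0,g_0)+\frac1{1-\gamma}\,\E_{d^\varpi}[T^\varpi Q_\infty-Q_\infty],\qquad a_0\sim\varpi(\cdot|s_0,g_0).
\]
The greedy policy maximizes the first term. It satisfies $T^\varpi Q_\infty=TQ_\infty$, while every policy satisfies $T^\varpi Q_\infty\le TQ_\infty$. With $e=TQ_\infty-Q_\infty$, the difference of returns is thus at most
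\[
\frac{\E_{d^{\mathrm{optimal}}}\,e^++\E_{d^{\mathrm{greedy}}}\,e^-}{1-\gamma}\le\frac{C\,\E_\mu|e|}{1-\gamma},
\]
and part~1 applies.

(3) For each original goal, the exploration chain is finite and irreducible. Its time-averaged law converges to a stationary law of full support. The samples with $U=0$ therefore keep $\min\mu$ bounded below for large $H$. Since $T$ is a $\gamma$-contraction,
\[
\|Q_\infty-Q^*\|_\infty\le\frac{\|Q_\infty-TQ_\infty\|_\infty}{1-\gamma}\le\frac{\gamma\Delta}{(1-\gamma)^2\min\mu}.
\]
This tends to $0$ by Theorem~\ref{thm:main}(3).
\end{proof}

\section{Proofs of Theorems on Goal Swapping}

\subsection{Swapped HER is Unbiased}
\label{app:swap}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Let $O_i$ consist of episode $i$ and its indices $(U_i,K_i,M_i)$. The $O_i$ are i.i.d. Define the \emph{class} of sample $i$ to be $0$ if it is not forward, and the number of the cell of $(s^i,a^i)$ otherwise.

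(1) Let $\mathcal F_i$ be generated by $(O_j)_{j\ne i}$, by $(U_i,K_i,M_i)$, and by the history $h_{K_i}$ of episode $i$. Given $\mathcal F_i$, the state $s'^i$ has law $P(\cdot|s^i,a^i)$.

All the classes are $\mathcal F_i$-measurable, and they determine which rule assigns $\hat g^i$. This goal is the original goal of episode $i$, or a goal achieved in that episode by time $K_i$, or a goal from another episode. In each case it is $\mathcal F_i$-measurable. Hence
\begin{equation}\label{eq:ci}
\mathrm{law}\bigl(s'^i\,\big|\,s^i,a^i,\hat g^i\bigr)=P(\cdot|s^i,a^i),
\end{equation}
and $\E\,\uswap=\E_\nu Pu=-\partial_\theta L_\nu$. If $Q_\theta=Q_\tar=Q^*$, then $Pu=0$. For a table $Q$, the mean update at the entry $(s,a,g)$ is $\nu(s,a,g)\,(TQ-Q)(s,a,g)$. When $\nu>0$, it vanishes everywhere only for $Q=Q^*$.

(2) A sample with $U=1$ and $M=K$ is not forward, so it keeps the goal $\varphi(s)$.

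(3) Replace $O_i$ by an independent copy, and call the new update $\uswap^{(i)}$. This removes $i$ from at most one cycle and inserts it in at most one cycle, where a lone sample counts as a cycle. The only terms that can change are those of $i$, of its old predecessor, and of its new predecessor. So $\|\uswap-\uswap^{(i)}\|\le6B/b$. The Efron--Stein inequality \citep[Theorem~3.1]{blm}, summed over coordinates, bounds the variance by
\[
\frac12\sum_{i=1}^b\E\|\uswap-\uswap^{(i)}\|^2\le\frac{18B^2}b .
\]

(4) Fix $i$. Let $j$ be the sample that gives its goal to $i$, or $j=i$ if there is none. The index $j$ is a function of the vector of classes, and $j$ has the same class as $i$. Given this vector, each sample has the law of a HER sample conditioned on its class. So $(s^j,a^j,g^j)$ has the same conditional law as $(s^i,a^i,g^i)$, and its unconditional law is $\mu$.

The triples $(s^j,a^j,g^j)$ and $(s^i,a^i,\hat g^i)$ lie over the same cell. They have the same goal unless $i$ is forward and alone in its class. If $p_c$ is the probability of class $c$, this event has probability
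\[
\sum_{c=1}^Jp_c(1-p_c)^{b-1}\le\frac Jb,
\]
because $bp_c(1-p_c)^{b-1}$ is a binomial probability. Taking $i$ uniform gives the coupling. The values of $Pu$ at the two triples differ by at most $r$ outside this event, and by at most $2B$ on it. Thus $\|\E_\nu Pu-\E_\mu Pu\|\le r+2BJ/b$.
\end{proof}

\subsection{Dirac Rewards}
\label{app:dirac}

\begin{proof}[Proof of Theorem~\ref{thm:dirac}]
Condition on $(s,a,\hat g)$. By \eqref{eq:ci}, $s'$ and $g$ are then independent, with laws $P(\cdot|s,a)$ and $\kappa(\hat g,\cdot)\rho_\cG$. The first term of \eqref{eq:dirac} is the integral of $\kappa(\hat g,\cdot)\,\partial_\theta q_\theta(s,a,\cdot)$ against $\delta_{\varphi(s)}$. The conditional mean of the second term is the integral of the same function against $(\gamma Pv-q_\theta)(s,a,\cdot)\,\rho_\cG$. Adding them gives
\[
\E\bigl[\widehat{\delta\theta}_\kappa\,\big|\,s,a,\hat g\bigr]=\int\kappa(\hat g,g)\,\partial_\theta q_\theta(s,a,g)\,(TQ_\tar-Q_\theta)(s,a,\dd g).
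\]
The integrand is bounded and the signed measure has bounded total mass. Fubini's theorem lets us integrate over $\hat g$ given $(s,a)$, which replaces $\kappa$ by $\omega$. The same bounds allow differentiation of the loss under the integral, which gives the second claim.
\end{proof}

\subsection{Estimators that Agree with HER}
\label{app:nogo}

We fix the randomness of the transitions in advance, a device also used by \citet{pegasus}.

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
For each labeled state and each action, draw one successor from the kernel of $\mathcal M_Z$, independently. This defines a random deterministic kernel. Generate $b$ episodes from it, revealing each successor when it is first needed.

The kernel is queried at $bH$ states. As long as their labels are distinct, each query reveals a fresh draw, exactly as in $\mathcal M_Z$. In $\mathcal M_Z$ these labels are independent and uniform. The two data sets can therefore be coupled to agree except with probability at most $\binom{bH}2/Z\le(bH)^2/(2Z)$.

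Compute $\uher$ from the first episode. The difference $A-\uher$ has norm at most $2B$. Its mean is zero under each deterministic kernel, and so under the random one. Its mean in $\mathcal M_Z$ thus has norm at most $4B\cdot(bH)^2/(2Z)$.
\end{proof}

\end{document}
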